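# The Price of Order in Railway Rolling Stock Circulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfieri, Groot, Kroon and Schrijver circulate train units of 3 and 4 carriages on a single line by first neglecting the *order* of the units in the trains. They observe that the resulting lower bound on the fleet is usually strong. This paper determines how weak the bound can be, and whether an efficient method can guarantee more. Demands and fleet costs are counted in carriages, and trains have at most 12 carriages. The number of trains, the number of round trips and the running times are part of the input. Under the shunting rules of their case study, the line 3000, the worst-case ratio between the optimum and the bound is exactly 6/5. A fleet of a *single* type always comes within this ratio, and guaranteeing any smaller ratio is NP-hard. If the order is neglected, the same line can be solved up to an additive constant. On lines with arbitrarily many shunting stations, the worst-case ratio and the approximation threshold both equal 4. There it is NP-hard to improve on the guarantee of running every train at full length.

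## 1 Introduction

An operator of passenger trains buys units of different lengths in order to follow the demand more closely. The drawback is that a unit can only be shunted at an end of a train, so that the order of the units starts to matter.

Alfieri et al. [2] describe two models for this situation. Model 1 only counts the units of each type on each trip. Model 2 also follows their order. Their algorithm takes the optimum of Model 1 as a target for Model 2 and raises the target until it can be met. In their experiments the first target was often sufficient.

This paper asks how much the order can cost, and how much of the benefit of a mixed fleet can be secured in polynomial time. We consider the number of carriages in the fleet, with demands expressed in carriages and a uniform maximum train length of 12. The number of trains and the planning horizon are not fixed. The two questions turn out to have the same answer.

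- On the line 3000, with arbitrary running times, the optimum of Model 2 is at most 6/5 times that of Model 1, and this factor is tight. The best fleet of a single type satisfies the same bound (Theorem 1).
- Unless P = NP, no polynomial algorithm and no polynomially computable lower bound has a better guarantee on this line (Theorem 3 and Corollary 1). If the three parts of a round trip must take equal times, as they roughly do in practice, we obtain hardness for every factor below 10/9.
- This hardness is caused by the order, since Model 1 on this line can be solved up to an additive constant (Theorem 2).
- On lines with many shunting stations, the factor 6/5 is replaced by 4 (Theorem 5).

Theorem 4 gives the threshold on the line 3000 for any two unit lengths, provided that neither divides the other and that the maximum train length is their least common multiple.

Section 2 specifies the problem, and Section 3 discusses earlier work. The models are stated in Section 4. Section 5 contains the algorithms and Section 6 the hardness results. Section 7 lists what remains open.

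## 2 Problem description

### 2.1 Train units and compositions

Train units have type "3" or type "4", according to their number of carriages. A *composition* is a nonempty word in these two symbols with at most 12 carriages in total. Each trip $t$ has a demand $d_t\in\{1,\dots,12\}$ and needs at least $d_t$ carriages.

We use one class of passengers. With the second class capacities of [2], which are 166 and 224 seats, more carriages always means more seats. Hence every second class demand of at most 664 seats is equivalent to a demand in carriages.

### 2.2 Timetable and objective

The time between consecutive departures is the unit of time. There are $n$ trains, and each of them makes $R\ge1$ round trips, called *tours*. The tour of train $i$ in *round* $r$ has number $q=(r-1)n+i$. It leaves the home terminal at time $q$ and is back at time $q+n$. A tour consists of trips between shunting stations. The running times are positive integers, include the stops, and are the same in all tours.

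At a stop, units may be coupled or uncoupled, but not both. Uncoupled units remain in the inventory of the station until a train takes them. The objective is to minimize the number of carriages in the fleet. This is objective PB1 of [2], with the costs used in their experiments.

### 2.3 The line 3000

On the line 3000 a tour has three trips. The first runs from Nijmegen (Nm) to Alkmaar (Amr), the second from Alkmaar via Den Helder back to Alkmaar, and the third from Alkmaar to Nijmegen. Their running times are $\tau_1,\tau_2,\tau_3$, with sum $n$. In the actual timetable $n=12$, and each trip takes about two hours. We use the name "line 3000" for this layout with arbitrary $\tau_1,\tau_2,\tau_3$ and $R$.

In Alkmaar, units can be uncoupled from the rear of a northbound train and coupled onto the front of a southbound train. In Nijmegen, both operations take place at the front of the incoming train. Since the trains reverse in Den Helder and in Arnhem, Alkmaar always works on one physical end of a train and Nijmegen on the other.

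We write the Alkmaar end on the left. If $(w_q^1,w_q^2,w_q^3)$ are the compositions of tour $q$, then the rules are:

- $w_q^2$ is a suffix of both $w_q^1$ and $w_q^3$;
- one of $w_q^3$ and $w_{q+n}^1$ is a prefix of the other.

### 2.4 Plain lines

A *plain line* has any number of stations, and each of them follows the standard rule of [2]. Units are coupled onto the front of the incoming train or uncoupled from the rear of the leaving train. Trains reverse only at the two terminals.

## 3 Related literature

Schrijver [12] minimizes the rolling stock on one line without shunting restrictions. He treats a single type as a network flow problem and two types as an Integer Programming problem. Our Theorem 1 uses the single-type flow model.

Alfieri et al. [2] add the order of the units. They prove NP-hardness for an unbounded number of types, by a reduction that applies to both of their models and so does not separate them. They also prove polynomial solvability if the numbers of trains, stations and types and the maximum train length are all fixed. Theorem 3 shows what happens if, of these four, only the number of trains is left free.

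Fioole et al. [6] and Peeters and Kroon [11] develop the composition model further. Grimm et al. [8] compare its Linear Programming bound with that of a hypergraph model. They also prove strong NP-hardness in a more general setting of Netherlands Railways, even for one type. Luo et al. [10] characterize when an assignment of individual units can be ordered, and report that many candidate assignments cannot.

Cacchiani et al. [4] study an NP-hard train unit assignment problem without order. Erlebach et al. [5] give hardness and approximation results for train assignment, where the difficulty comes from maintenance requirements.

We are not aware of an earlier worst-case comparison of Models 1 and 2, nor of an approximation threshold for Model 2.

## 4 Model formulation

### 4.1 Definitions and notation

Trip $t$ leaves station $O_t$ at time $S_t$ and reaches station $D_t$ at time $E_t$. It is under way during $[S_t,E_t)$. The variable $x_{t,j}\ge0$ is the number of units of type $j$ on trip $t$, and $y_{s,j}\ge 0$ is the initial inventory of type $j$ in station $s$. We put $y_j=\sum_s y_{s,j}$. The objective is $3y_3+4y_4$.

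### 4.2 Model 1: without the order

Model 1 asks for integer $x$ and $y$ with

$$y_{s,j}+\sum_{t:\,D_t=s,\;E_t\le\theta}x_{t,j}-\sum_{t:\,O_t=s,\;S_t\le\theta}x_{t,j}\ \ge\ 0\qquad\forall s,j,\theta, \tag{1}$$

$$d_t\le 3x_{t,3}+4x_{t,4}\le12\qquad\forall t. \tag{2}$$

On the line 3000 it also requires, for each type, that the second trip of a tour has no more units than the first trip and no more than the third. The optimum is denoted by $Z_1$.

Every integer solution satisfies

$$x_{t,3}+x_{t,4}\ge\lceil d_t/4\rceil,\qquad x_{t,3}+2x_{t,4}\ge\lceil d_t/3\rceil. \tag{3}$$

These are valid inequalities of the kind numbered (11) and (12) in [2]. Let $Z_0$ be the optimum of the Linear Programming relaxation of Model 1 with (3) added.

### 4.3 Model 2: with the order

Model 2 asks for a composition on each trip such that the shunting rules hold and the resulting numbers $x_{t,j}$ satisfy (1) and (2). Its optimum is $Z_2$. Let $H_j$ be the optimum if only type $j$ may be used, and let $H=\min\{H_3,H_4\}$.

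Running "444" on all trips is feasible, and all $n$ trains are under way at time $n$. Hence, on every line,

$$Z_0\le Z_1\le Z_2\le H\le 12n\le 4Z_1. \tag{4}$$

We call $Z_2/Z_1$ the *price of order*. The next observation allows a train to store one bit.

**Lemma 1.** *If all demands of a train are at least 7, then in Model 2 either all of its compositions belong to $\{333,3333\}$ or none of them does.*

**Proof.** Of two consecutive compositions, one arises from the other by only adding units. A composition with 7 to 12 carriages that arises from "333" or "3333" by only adding or only removing units is again one of these two. □

## 5 Solution approach

### 5.1 A fleet of a single type

We use the minimum flow theorem (see [1]). Suppose that a network with integer lower and upper bounds has a feasible flow, and that no arc enters the source. Then a flow of minimum value can be found in polynomial time and can be taken integer. Its value is the maximum, over all source-sink cuts, of the sum of the lower bounds of the forward arcs minus the sum of the upper bounds of the backward arcs.

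**Theorem 1.** *On the line 3000, a circulation of value $H$ can be found in polynomial time, and $H\le\frac65Z_0$. For all running times there is an instance with $Z_2=12n$ and $Z_1\le10n+6$.*

Note that one cannot just replace the units in a mixed solution one by one, since the trains could become too long. The proof uses the layout of the line, and Theorem 5 shows that the bound fails for other layouts.

**Proof.** Fix a type $j$ and put $U=12/j$. Let $d'_t$ be the maximum of $d_t$ and the demand on the second trip of the same tour, and let $l_t=\lceil d'_t/j\rceil$.

Consider the time-space network with a node for each station and each integer time. The arcs from the source, the inventory arcs and the arcs to the sink have bounds $[0,\infty)$. First and third trips have bounds $[l_t,U]$, and second trips have bounds $[l_t,l_t]$. An integer flow is a solution of Model 2 with type $j$ only. Conversely, in any such solution the second trips can be shortened to $l_t$ units, since the removed units can wait in Alkmaar. So the minimum flow has value $H_j/j$.

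The source side of a cut of finite value consists of the nodes of Nijmegen up to some time $\sigma$ and those of Alkmaar up to some time $\theta$. Choose a maximum cut with as few backward trips as possible. We claim that it has none. A second trip cannot be backward, since both of its ends are in Alkmaar.

Suppose that a first trip is backward. Then the earliest trip $t$ leaving Nijmegen after $\sigma$ is backward too, so $E_t\le\theta$. Raise $\sigma$ to $S_t$. Trip $t$ no longer crosses the cut, which gains $U$. The only other trip affected is the predecessor of $t$ in its train, if it exists. This trip leaves Alkmaar before $\theta$, so it was forward and now no longer crosses. This loses at most $U$. We obtain a maximum cut with fewer backward trips, a contradiction.

If a third trip is backward, take the latest trip $t$ arriving in Nijmegen by time $\sigma$ and lower $\sigma$ to $E_t-1$. The same argument applies, with the successor of $t$ in place of its predecessor.

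Thus $H_j/j=\sum_{t\in C}l_t$, where $C$ is the set of forward trips. Let $(x,y)$ attain $Z_0$. Adding (1) for $(\mathrm{Nm},\sigma)$ and $(\mathrm{Amr},\theta)$ gives $\sum_{t\in C}x_{t,3}\le y_3$ and $\sum_{t\in C}x_{t,4}\le y_4$. By the constraints for Alkmaar, (3) also holds with $d'_t$ in place of $d_t$. Applying this for $j=4$ and for $j=3$ gives

$$H_4\le4(y_3+y_4),\qquad H_3\le3(y_3+2y_4).$$

Therefore $H\le\frac35H_4+\frac25H_3\le\frac65(3y_3+4y_4)$.

For the last statement, take $R=n+1$. Give demand 12 to the trips of all tours whose number is divisible by $n+1$, and demand 10 to all other trips. In Model 2 no train can ever change its composition, and every train has a tour with demand 12. So $Z_2=12n$. In Model 1, use "3333" on the tours with demand 12 and "334" on the others. At most one tour of the first kind is under way at any time, so $y_3=2n+2$ and $y_4=n$ suffice. □

### 5.2 Rounding Model 1

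The following theorem applies the rounding argument of Bárány and Grinberg [3]. We have not tried to reduce the constant.

**Theorem 2.** *On the line 3000, a solution of Model 1 with at most $Z_1+1008$ carriages can be found in polynomial time.*

**Proof.** Apart from (1), every constraint of Model 1 concerns a single tour. Let $X_q\subseteq\{0,\dots,4\}^6$ be the set of feasible integer allocations to the three trips of tour $q$. Solve the Linear Program in which tour $q$ receives a convex combination of the elements of $X_q$, subject to (1). Its value is at most $Z_1$. Call a tour *open* if its combination has more than one positive weight.

For $q=1,2,\dots$, change the weights of the open tours among $1,\dots,q$ while keeping the sum of their allocation vectors fixed. Choose a vertex of the polytope of all such weights. This polytope has one equation per tour and six further equations, so at most six of these tours stay open. Finally, give each tour that is still open an arbitrary feasible allocation.

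After step $q$, the sum over the first $q$ tours still has its original value, and only six of its terms can change later. So each coordinate of each partial sum ends within 24 of its original value. Constraint (1) involves two such partial sums in Nijmegen and four in Alkmaar. Hence $48+96$ additional units of each type suffice, at a cost of $7\cdot144=1008$. □

Since $Z_1\ge3n$, the relative error tends to zero as the number of trains grows.

## 6 Computational complexity

### 6.1 The line 3000

We use a reduction from the following NP-complete problem (Lovász [9], see also [7]).

**Set Splitting**

*Instance:* Subsets $C_1,\dots,C_m$ of $\{1,\dots,N\}$.

*Question:* Can the elements be colored with two colors so that every $C_i$ contains both colors?

**Theorem 3.** *Fix $\varepsilon>0$ and positive rationals $\lambda_1,\lambda_2,\lambda_3$ with sum 1, and write $\lambda=\lambda_2$. Let $(u,v)$ be one of the pairs*

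$$\text{(A)}\quad \left(10-\tfrac{20}3\lambda,\ \ 10-6\lambda\right),\qquad\qquad\text{(B)}\quad(10-3\lambda,\ \ 11-3\lambda).$$

*On the line 3000 with running times $\tau_i=\lambda_in$, where $n$ and $R$ are part of the input, it is NP-hard to distinguish between $Z_2\le(u+\varepsilon)n$ and $Z_2\ge vn$. This holds even for instances with $|Z_1-un|\le\varepsilon n$.*

The idea is as follows. Most trains can follow their demand closely only by leaving units of both types in Nijmegen, and they arrive there too long to take any unit back. The return transport depends on a few trains, each of which is committed to one type. If one type cannot return for a long time, then Nijmegen becomes useless.

**Proof.** *Construction.* Choose $n>N$ such that all $\lambda_in$ are integers. Trains $1,\dots,N$ are *element trains*, and the others are *regular*.

The horizon consists of an opening round, one *phase* for each set, and a closing round. A phase consists of $10n$ *cycles*. A cycle consists of three *sweeps*, numbered $h=0,1,2$. A sweep consists of $n$ *slots* of five rounds each, followed by one *test round*. Slot $i$ belongs to train $i$. A shunting operation in Nijmegen is counted with the tour that it precedes. The demands of a tour are written as a triple.

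Element train $e$ has demands $(12,8,8)$ in all slots of the phases whose set contains $e$. In all other rounds it has demands $(12,12,12)$.

Every regular train has a current *level* $\delta$. Its demands are $(\delta,\delta,10)$ in the opening round and $(10,\delta,\delta)$ in the closing round. In the other rounds they are $(10,\delta,10)$, with the following exceptions.

- **Case (A).** Initially, train $i$ has level 4 if $i\equiv2\pmod3$, and level 3 otherwise. In the first round of its slot in sweep $h$, its level is set to 4 if $i\equiv h\pmod 3$, and to 3 otherwise. In that round its demands are $(\delta,\delta,10)$, with the new level.
- **Case (B).** The level is always 7. In its own slot, a train has demands $(7,7,12)$ in the third round and $(7,7,10)$ in the other four rounds.

We prove three claims. They imply the theorem if $n$ is a sufficiently large constant multiple of $N$, and the instance then has polynomial size.

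*Claim 1. If the sets can be split, then $Z_2\le un+O(N)$.*

A regular train of level 3, 4 or 7 normally uses the compositions

$$(433,3,433),\qquad(334,4,334),\qquad(334,34,334),$$

respectively. In the opening round it uses the middle composition on the first trip as well, and in the closing round on the third trip as well.

In case (A), a train whose level changes from 3 to 4 uses $(4,4,334)$, after leaving "33" in Nijmegen. A train whose level changes from 4 to 3 uses $(3,3,433)$, after leaving "34" there. In case (B), a train uses in its own slot

$$(334,34,434),\quad(43,43,443),\quad(44,44,444),\quad(444,44,344),\quad(34,34,334).$$

It thereby leaves two units of type 4 and one of type 3 in Nijmegen. All these tours obey the rules of Section 2.3.

An element train normally runs as "3333" or "444", according to its color. In a round with demands $(12,8,8)$ it may use $(3333,333,333)$ or $(444,44,44)$. Before the next round it then takes one unit of its type from Nijmegen. In each slot at most two units of each type are left in Nijmegen, and the current set has an element of each color. So the element trains can remove exactly the same numbers of units within the same slot.

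Initially, give Nijmegen the first compositions of all trains, plus a spare stock of two units of each type. Regard a train as holding its first composition before it starts, and its last composition after it finishes. The spare stock then stays between 0 and 4 for each type.

Consider any integer time $\theta$. The trains $i$ with $\tau_1\le(\theta-i)\bmod n<\tau_1+\tau_2$ form a cyclic interval $V$ of $\lambda n$ trains. Disregard the element trains and the at most two trains that are in their own slot. Every remaining train outside $V$ holds at most two units of type 3 and one of type 4. Every remaining train in $V$ holds the middle composition of its level.

In case (A), the levels are reset in the order of the trains. So $V$ splits into a bounded number of intervals, in each of which every third regular train has level 4. Hence $V$ contains $\lambda n/3+O(N)$ trains of level 4. At all times, the numbers of units outside the inventory of Alkmaar are therefore bounded as follows, up to $O(N)$.

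| | type 3 | type 4 |
|---|---|---|
| (A) | $2(1-\lambda)n+\frac23\lambda n$ | $(1-\lambda)n+\frac13\lambda n$ |
| (B) | $(2-\lambda)n$ | $n$ |

Take a fleet of this size, and place all units not yet assigned in Alkmaar. That inventory never becomes negative, and the fleet has $un+O(N)$ carriages.

*Claim 2. In all cases, $Z_1=un+O(N)$.*

Let the element trains run as "444" throughout. In case (A), a regular train whose level changes uses $(334,\delta,334)$, where the words now stand for multisets. In case (B), it uses in its own slot

$$(334,34,344),\quad(344,44,444),\quad(444,44,444),\quad(444,44,344),\quad(344,34,334).$$

All other tours are as in Claim 1. No shunting takes place in Nijmegen, and the same count gives $Z_1\le un+O(N)$. Conversely, when the last tour of a test round departs, the demands of the trips under way add up to at least $un-O(N)$.

*Claim 3. If the sets cannot be split, then $Z_2\ge vn$.*

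Take an optimal solution of Model 2. By (4), it has at most $4n$ units. An element train starts every tour as "3333" or "444", and by Lemma 1 it always makes the same choice. This defines a coloring. So there is a set whose element trains all have the same type $j$. Let $j'$ be the other type, and consider the phase of this set.

A train that arrives in Nijmegen with at least 10 carriages cannot take a unit. Thus during this phase only the element trains of the set take units there, and these units have type $j$. Consequently, at most $4n$ units of type $j'$ are left in Nijmegen during the phase.

Call the rightmost unit of a train its *anchor*. The anchor does not change within a tour. During the phase, the anchor of a regular train changes only if it is uncoupled in Nijmegen. Consider the following events for regular trains:

(a) the train leaves a unit of type $j'$ in Nijmegen;

(b) the type of its anchor changes from $j$ to $j'$.

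There are at most $4n$ events (a). Between two events (b) of one train, that train has an event (a). So there are at most $5n$ events (b). Since the phase has $10n$ cycles, some cycle contains no event. Throughout this cycle, the anchor of each regular train has a constant type.

Consider the three moments at which the last tours of the test rounds of this cycle depart. These moments are multiples of $n$, so the same set $V$ of $\lambda n$ trains is on a second trip each time. All other trains have demand at least 10, and all element trains have demand 12.

In case (A), a regular train in $V$ has demands 3, 3 and 4 at these moments, in some order. With an anchor of type 4, its three lengths add up to at least $4+4+4$. With an anchor of type 3, they add up to at least $3+3+6$. Averaging over the three moments gives $Z_2\ge10(1-\lambda)n+4\lambda n=vn$.

In case (B), consider the first of the three moments. Every regular train has a trip with demand 12 before it and another one after it, both within the cycle. If one of these trips has composition "3333", then by Lemma 1 the train has at least 9 carriages on every trip, and 12 on every trip with demand 10.

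Otherwise both trips have composition "444". We show that all compositions in between end in "44". Every second trip has at least two units, so Alkmaar never changes the last two units of the train. Suppose that a unit of type 3 appears among the last two. Then the train has uncoupled in Nijmegen since the first "444", and the first such operation removed a unit of type 4. Moreover, nothing is coupled onto this train in Nijmegen. So the unit of type 3 stays among the last two until it is uncoupled there, and this must happen before the second "444". The train thus leaves both types in Nijmegen, which gives an event (a), a contradiction.

A composition ending in "44" has 8, 11 or 12 carriages. So in both subcases the train has at least 8 carriages if it is in $V$, and at least 11 otherwise. Hence $Z_2\ge11(1-\lambda)n+8\lambda n=vn$. □

Note that the solution in Claim 2 never couples and uncouples at the same stop. It fails only because the units to be uncoupled are in the wrong positions.

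**Corollary 1.** *Unless P = NP, the value $Z_2$ on the line 3000 cannot be approximated in polynomial time within any constant factor below 6/5, if the running times are part of the input. For $\tau_1=\tau_2=\tau_3$ the same holds for every factor below 10/9. For any fixed positive rational proportions of the running times it holds for the factor 11/10.*

**Proof.** In case (A), $v/u$ tends to $6/5$ as $\lambda$ tends to 1. In case (B), $v/u>11/10$, and $v/u=10/9$ for $\lambda=1/3$. □

The corollary concerns the value $Z_2$, so it applies to lower bounds as well as to circulations. Thus the bound $Z_0$ has the best worst-case guarantee that is available in polynomial time, although it ignores the order completely.

### 6.2 Other unit lengths

Now let the units have $a$ and $b$ carriages, where $a<b$ are fixed and $a$ does not divide $b$. Let the maximum train length be $L=\operatorname{lcm}(a,b)$. Demands and costs are still counted in carriages. Put

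$$\kappa=\lceil b/a\rceil,\qquad p=(\kappa-1)a,\qquad \rho(a,b)=\frac{pb}{pa+(b-a)^2}.$$

For example, $\rho(3,4)=\rho(4,6)=6/5$ and $\rho(3,7)=21/17$.

**Theorem 4.** *For these units on the line 3000, with $n$, $R$ and the running times part of the input, $H\le\rho(a,b)Z_1$. Approximating $Z_2$ within any smaller constant factor is NP-hard.*

**Proof.** The cut argument of Theorem 1 gives $H_b\le b(y_a+y_b)$ and $H_a\le a(y_a+\kappa y_b)$ for every solution of Model 1. Put $D=pa+(b-a)^2$. The weights $a(\kappa a-b)/D$ and $b(b-a)/D$ are positive and have sum 1. Combining the two inequalities with these weights gives $H\le\rho(a,b)(ay_a+by_b)$.

For the hardness we adapt case (A) of Theorem 3. Let $g=\lfloor(L-b)/a\rfloor$, which is positive since $L\ge2b$, and let $\ell=b+ga$. Replace the demands $3,4,8,10,12$ by $a,b,L-b,\ell,L$. Replace the words "433" and "334" by $ba^g$ and $a^gb$. A slot now has $g+1$ rounds, a cycle has sweeps $h=0,\dots,p-1$, and a phase has $3Ln$ cycles. In sweep $h$, train $i$ gets level $b$ if $(i-h)\bmod p<b-a$, and level $a$ otherwise. Here $b-a<p$. The initial levels are those of sweep $p-1$.

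A change of level leaves at most $g$ units of each type in Nijmegen, so the element trains can again remove them within the slot. A fraction $(b-a)/p$ of the trains has level $b$. Thus Claim 1 holds with

$$u=(1-\lambda)\ell+\lambda\bigl(a+(b-a)^2/p\bigr).$$

For Claim 3, a composition of length $L$ has only one type. The units on the second trip of an element train are still present on its next first trip, so its type never changes. Since $\ell>L-a$, regular trains cannot take units in Nijmegen. There are at most $Ln$ units, and hence at most $2Ln+n<3Ln$ events. So again some cycle has no event.

A train with anchor $b$ has at least $b$ carriages. A train with anchor $a$ and demand $b$ has at least $\min\{\kappa a,a+b\}=\kappa a$ carriages. Its average length on the second trips of the $p$ test rounds is therefore at least $a+\frac{b-a}{p}(\kappa a-a)=b$. Thus Claim 3 holds with $v=(1-\lambda)\ell+\lambda b$. Finally, $v/u$ tends to $\rho(a,b)$ as $\lambda$ tends to 1. □

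### 6.3 Plain lines

We return to the types "3" and "4" and the maximum length 12. By (4), running every train at full length is within a factor 4 of $Z_1$.

**Theorem 5.** *Fix an integer $k\ge7$ and $\varepsilon>0$. On the plain line with $k^2$ stations and equal running times, where $n$ and $R$ are part of the input, it is NP-hard to distinguish between*

$$Z_2\le\Bigl(\frac{3(k+7)}{k+1}+\varepsilon\Bigr)n\qquad\text{and}\qquad Z_2\ge\frac{12k}{k+1}\,n.$$

*This holds even for instances in which $Z_1$ satisfies the first bound. Hence, over all plain lines, the supremum of $Z_2/Z_1$ is 4, and approximating $Z_2$ within any constant factor below 4 is NP-hard.*

**Proof.** We reduce from 3-Satisfiability [7], with $N$ variables and $m$ clauses. We may assume that no clause contains a variable together with its negation. Constants in $O(\cdot)$ may depend on $k$.

*Construction.* The line runs from west to east, with its home terminal in the west. Every segment takes time $\tau$, so $n=2\tau(k^2-1)$. Divide the stations into $k$ *districts* of $k$ consecutive stations. The $k-1$ segments between districts are *gates*, and the other segments are *inner*. There are $N$ *variable trains* and three *service trains*. These $\nu=N+3$ trains are *special*, and the others are *ordinary*.

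Starting at time $n$, there is one phase for each clause. A phase consists of $k$ *blocks* of $\Delta$ time units. Here $\Delta=(6\tau(k-1)c+4)n$, for a constant $c=c(k)$ determined below. A trip belongs to the block in which it departs. We take $R=mk\Delta/n+2$, so that all trains run throughout all phases.

The demand is 7 for variable trains and 3 for other trains, with two exceptions.

- In block $i$ of a phase, the trips inside district $i$ that depart in the first $\tau$ time units have demand 12. These $2\tau(k-1)$ trips form a *peak*.
- During the phases, westbound gate trips have demand 12, except for the trains of the variables in the current clause. For a negative literal the demand is 11. For a positive literal it is 9, and the preceding trip of that train has demand 12.

*Unsatisfiable formulas.* Take any solution of Model 2. By Lemma 1, we may call a variable true if its train uses only "333" and "3333", and false if it uses neither. Some clause is then false. In its phase, every westbound gate trip has 12 carriages. Indeed, the train of a negative literal must use "3333". The train of a positive literal reaches the gate as "444" and cannot uncouple a unit.

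Let $\theta_i$ be the last departure time of peak $i$ in this phase. At that time all trips of the peak are under way. Let $W_i(\theta)$ be the number of carriages in the first $i$ districts and on the gates between them, inventories included, and let $W_0=0$.

For $i<k$, at each integer time in $(\theta_1,\theta_k]$ one train leaves this area with at most 12 carriages and one enters it with exactly 12. So $W_i$ is nondecreasing on $[\theta_1,\theta_k]$. Also $W_i(\theta_i)\ge W_{i-1}(\theta_i)+24\tau(k-1)$. By induction,

$$W_k(\theta_k)\ge24\tau k(k-1)=\frac{12k}{k+1}\,n.$$

*Satisfiable formulas.* Fix a satisfying assignment and start from the following *basic plan*. A variable train always runs as "3333" if its variable is true, and as "444" otherwise. The service trains run as "3333", "444" and "3333". An ordinary train runs as "3333" on peak trips and, during the phases, on gate trips in both directions. Otherwise it runs as "3".

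A *move* is a deviation of the special trains from the basic plan during a bounded number of rounds, at least $n$ time units away from both ends of a block. Its *transport* over a segment is the resulting change in the net eastward flow of types 3 and 4, written as a pair. The transports determine the net effect of the move on all inventories.

If the first or second service train runs one trip with one unit less, then we obtain the transports $\pm(1,0)$ and $\pm(0,1)$ on any inner segment, and $(-1,0)$ on any gate. In particular, any effect of another move on inner segments can be cancelled. We next obtain $(1,0)$ on any gate, using a true literal of the current clause.

If this literal is positive, then its train crosses the gate westbound as "333". If it is negative, then its train uses, on seven consecutive westbound trips,

$$44,\ \mathbf{443},\ 43,\ 434,\ 34,\ 344,\ 44.$$

Here the front is on the right, and the gate trip is in bold. The transport over the gate is $(-1,1)$. Similarly, the third service train can use

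$$33,\ 334,\ 4,\ \mathbf{444},\ 4,\ 433,\ 33,$$

with transport $(4,-3)$. Both sequences respect the demands and the shunting rule, including the changes from and to the basic composition. Since $k\ge7$, their other trips are inner and they involve no terminal. Now $3(-1,1)+(4,-3)=(1,0)$, as required.

By combining these moves, one unit of type 3 can be taken from any station to any other, without further net effect. We choose $c=c(k)$ such that this takes at most $c$ rounds and meanwhile changes no inventory by more than $c$ units.

We now add up the stock that the parts of this plan need.

1. The permanent parts of the trains need $3n+9\nu$ carriages.
2. At an end of a gate, each departing ordinary train takes three additional units during the phases, and each arriving one brings three back. Counting all trains, the departures exceed the arrivals by at most $\tau$. A special train alternates between the two directions, so omitting it changes this difference by at most 1. Thus $3(\tau+\nu)$ units at each end suffice. Over all gates this is $18\tau(k-1)+O(N)$ carriages.
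3. A peak needs at most $3\tau$ additional units at each end of each of its segments. We keep one pool of $6\tau(k-1)$ units, that is, $18\tau(k-1)$ carriages. After each peak we move it, unit by unit, to its positions for the next peak. The choice of $\Delta$ leaves enough rounds for this.
4. Because of the special trains, the numbers of units taken and returned at an end of a segment in one peak may differ by at most $3\nu$. Each station takes part in $m$ peaks. So a reserve of $6\nu m+c$ units of each type per station covers these differences and the temporary effects of the moves.

The total is

$$3n+36\tau(k-1)+O(Nm)=\frac{3(k+7)}{k+1}\,n+O(Nm).$$

It suffices to take for $\tau$ a large constant multiple of $Nm$. The instance then has polynomial size.

*Model 1.* For an arbitrary formula, use the basic plan with all variables false. A negative literal gives the transport $(1,0)$ as above. In Model 1, the train of a positive literal may cross a gate westbound as "333" instead of "444". This gives $(-3,3)$, and $(-3,3)+(4,-3)=(1,0)$. So the same upper bound always holds for $Z_1$.

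The last assertions of the theorem follow because $4k/(k+7)$ tends to 4. □

## 7 Conclusions and further research

For units of 3 and 4 carriages and trains of at most 12 carriages, the worst-case price of order equals the approximation threshold, unless P = NP. Both are 6/5 on the line 3000 with arbitrary running times, and both are 4 over all plain lines. In each case a fleet of a single type attains the threshold.

These are worst-case statements. The reductions use many trains and long horizons, so they do not conflict with the good results reported in [2] for twelve trains on one day. The upper bound of Theorem 1 holds at every size.

Three questions remain open. First, the hardness factor on the line 3000 approaches 6/5 only when the Den Helder part takes almost the whole round trip. For equal running times we have only located the threshold between 10/9 and 6/5. Second, we do not know the exact threshold for a plain line with a given number of stations. Third, we have considered only fixed costs and one class of passengers. Variable costs and separate first class demands may lead to other thresholds.
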